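# Sustained Growth and Worst-Case Saving under Risk Sensitive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an agent with risk sensitive preferences and unbounded utility lets a productive one-sector economy with i.i.d. shocks grow. Suppose that utility is regularly varying with index $\sigma\in(0,1)$, and that the asymptotic productivity $A$ has essential infimum $a$ with $\beta a^\sigma<1$, where $\beta$ is the discount factor. For every risk sensitive coefficient $\gamma>0$, the optimal saving rate tends at high incomes to the worst-case rate $s=(\beta a^\sigma)^{1/(1-\sigma)}$. Under a logarithmic moment condition, exponential growth is possible if and only if $E\ln(sA)>0$. This criterion does not involve $\gamma$, and it differs from the expected utility criterion. For a linear technology, power utility and integrable log-returns, we determine exactly when a non-trivial stationary distribution exists. For a linear technology with lognormal shocks and a smooth Inada utility $u$, growth is impossible at any mean return once $cu'(c)/\ln c\to\infty$, and this order is sharp.

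## 1. Introduction

This paper concerns long-run growth in the one-sector stochastic model with a utility function unbounded from above. For additive utility the subject is classical, see Jones and Manuelli (1990) and de Hek and Roy (2001). The benchmark is due to Phelps (1962) and Levhari and Srinivasan (1969). If $u(c)=c^\sigma$ and an investment $y$ returns $y\xi$, the agent saves the fraction $(\beta E\xi^\sigma)^{1/(1-\sigma)}$ of income, provided that this number is below one. Log income is then a random walk, and it grows when returns are high enough. Ma and Toda (2021, 2022) obtain such formulas for the limiting saving rate in much more general expected utility problems.

We consider instead the preferences of Hansen and Sargent (1995),
$$V_t=u(c_t)-\frac\beta\gamma\ln E_t\,e^{-\gamma V_{t+1}},\qquad \gamma>0. \tag{1}$$
Bäuerle and Jaśkiewicz (2018) solved the growth model with these preferences, and Goswami, Rana and Siu (2022) extended the analysis to regime switching. To obtain a stationary distribution, Bäuerle and Jaśkiewicz assume that expected output is at most $\lambda y+\kappa$ with $\lambda<1$, so that the technology itself rules out growth. Their Euler equation contains the weight $e^{-\gamma V}$, but none of their assumptions involves $\gamma$. We ask what this weight does when growth is feasible. *Can risk sensitivity alone stop a productive economy from growing?*

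It is known that (1) is in general not homothetic. This led Maenhout (2004) to rescale the corresponding robustness penalty, and Kasa and Lei (2018) use the dependence on wealth in a continuous-time model in which the rich take more risk. Ma, Stachurski and Wu (2026) study saving and stationary distributions under (1) with income risk and a safe return below $1/\beta$. We know of no earlier criterion for sustained growth under (1) with power-like utility.

Our answer has three parts. First, if $u$ is regularly varying with index $\sigma\in(0,1)$ and $\beta a^\sigma<1$, a rich agent saves as though the lowest asymptotic productivity $a$ were certain (Theorem 1). This holds for every concave technology and every $\gamma>0$. Under moment conditions, it yields the growth criterion, the growth rate and the Pareto exponent of unbounded stationary distributions (Theorem 3). None of them depends on $\gamma$.

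Second, for a linear technology whose shocks are lognormal or have a power-law lower tail, we find the asymptotics of investment for smooth utilities that need not be regularly varying (Theorem 2). With lognormal shocks, the borderline for growth is a utility of order $(\ln c)^2$.

Third, in the benchmark model with integrable log-returns, the saving rate falls strictly with income, from the expected utility rate (capped at one) to the worst-case rate. A non-trivial stationary distribution exists if and only if saving at the first rate gives growth and saving at the second gives decline. It is then globally stable (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 determine investment at high incomes, and Section 5 draws the consequences for the income process. Section 6 treats the benchmark model, and Section 7 contains two examples. Standard results are stated in the Appendix.

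## 2. The Model

Write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. At date $t\ge1$ the agent splits income $x_t$ into investment $y_t\in[0,x_t]$ and consumption $x_t-y_t$. The next income is $x_{t+1}=f(y_t,\xi_t)$, where the $\xi_t$ are independent copies of a non-negative random variable $\xi$. We fix $\beta\in(0,1)$ and $\gamma>0$. The following conditions hold throughout.

- **(U1)** The function $u:\mathbb R_+\to\mathbb R_+$ is continuous, strictly concave and increasing, with $u(0)=0$.
- **(F1)** Each $f(\cdot,z):\mathbb R_+\to\mathbb R_+$ is continuous, concave and non-decreasing, and each $f(y,\cdot)$ is Borel measurable.

For a finite random variable $X\ge0$ let $\rho(X)=-\gamma^{-1}\ln Ee^{-\gamma X}$. We use four properties of $\rho$.

- **(P1)** It is monotone, $\rho(X+k)=\rho(X)+k$ for constants $k\ge 0$, and $E[1-e^{-\gamma X}]/\gamma\le\rho(X)\le EX$.
- **(P2)** It is concave, and $\rho(\frac{X+Y}2)=\frac{\rho(X)+\rho(Y)}2$ only if $X-Y$ is a.s. constant.
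- **(P3)** If $g,h\ge0$ are non-decreasing, then $\rho(g(X)+h(X))\le\rho(g(X))+\rho(h(X))$.
- **(P4)** If $X\le k$ on an event $B$ with $P(B)>0$, then $\rho(X)\le k-\gamma^{-1}\ln P(B)$.

Property (P2) is Hölder's inequality, and (P4) follows from $Ee^{-\gamma X}\ge e^{-\gamma k}P(B)$. Property (P3), a consequence of Proposition 1, is the key lemma of Bäuerle and Jaśkiewicz (2018).

A policy $\pi=(\pi_t)$ chooses $y_t=\pi_t(h_t)$ as a Borel function of the history $h_t$. The $T$-stage utility $J_T(x,\pi)$ is the number $V_1$ obtained from (1) with $x_1=x$ and $V_{T+1}=0$. It is non-decreasing in $T$, and we put
$$J(x,\pi)=\lim_{T\to\infty}J_T(x,\pi),\qquad V(x)=\sup_\pi J(x,\pi).$$
For a non-decreasing function $v:\mathbb R_+\to\mathbb R_+$ define
$$\widehat v(y)=\rho\big(v(f(y,\xi))\big),\qquad Lv(x)=\sup_{y\in[0,x]}\{u(x-y)+\beta\widehat v(y)\}.$$
Let $\mathcal C$ be the set of such functions that are also continuous and concave.

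By (F1), the ratio $f(y,z)/y$ is non-increasing in $y$. The *asymptotic productivity* and its *worst case* are
$$A(z)=\lim_{y\to\infty}\frac{f(y,z)}y,\qquad A=A(\xi),\qquad a=\operatorname{ess\,inf}A.$$
If $b>a$, the event $\{f(y_b,\xi)\le by_b\}$ has positive probability for some $y_b>0$. On this event, $f(y,\xi)\le b\max\{y,y_b\}$ for all $y$. Also, $f(y,\xi)\ge ay$ a.s. By (P1) and (P4), there is a constant $\ell_b\ge0$ such that every non-decreasing $v\ge0$ satisfies
$$v(ay)\le\widehat v(y)\le v(b\max\{y,y_b\})+\ell_b,\qquad y\ge0. \tag{2}$$

We want to allow returns so high that expected utility is infinite. We therefore replace the usual weighted norm assumption by a condition on the worst case.

- **(G)** For some $b>a$, $\limsup_{x\to\infty}\beta u(bx)/u(x)<1$.

If $a<1$, then (G) holds with $b=1$. The next lemma is auxiliary. Its proof follows the verification argument of Bäuerle and Jaśkiewicz (2018), with (2) in place of Jensen's inequality.

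**Lemma 1.** *Assume (G). Then $L^n\mathbf 0\uparrow V\in\mathcal C$, $V=LV$, and $u\le V\le Ku+C$ for some constants $K,C$. The unique maximiser $i^*(x)$ in $LV(x)$ is an optimal stationary policy. Both $i^*$ and $c^*(x)=x-i^*(x)$ are continuous and non-decreasing.*

*Proof.* By (G), there are $\alpha\in(0,1)$ and $C_0\ge0$ with $\beta u(b\max\{x,y_b\})\le\alpha u(x)+C_0$ for all $x$. Put $\Lambda v=\beta\widehat v$ and
$$K=\frac1{1-\alpha},\qquad C=\frac{KC_0+\beta\ell_b}{1-\beta},\qquad w=Ku+C.$$
By (2), $\Lambda(ku+C)\le\alpha ku+C$ for $0\le k\le K$. Hence $Lw\le u+\Lambda w\le w$, and $\Lambda^nw$ decreases to a function $g\le C$. Dominated convergence gives $g=\Lambda g$. Thus $\sup g\le\beta\sup g$, and so $g=0$.

By (P3), $L(v+h)\le Lv+\Lambda h$ for non-decreasing $v,h\ge0$. Consequently,
$$L^n\mathbf 0\le L^{n+j}\mathbf 0\le L^nw\le L^n\mathbf 0+\Lambda^nw.$$
Since $\Lambda^nw$ is non-decreasing in $x$, the functions $L^n\mathbf 0$ increase locally uniformly to some $\bar V\le w$. By Proposition 2, $\bar V\in\mathcal C$. Interchanging suprema gives $L\bar V=\bar V$, and Proposition 2 gives the stated monotonicity and continuity for the maximiser $i^*$ in $L\bar V$.

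Backward induction shows that $J_T(\cdot,\pi)\le L^T\mathbf 0$, so $V\le\bar V$. The operator $L_*v=u\circ c^*+\beta\widehat v\circ i^*$ preserves monotonicity and also satisfies $L_*(v+h)\le L_*v+\Lambda h$. Therefore
$$\bar V=L_*^n\bar V\le L_*^nw\le J_n(\cdot,i^*)+\Lambda^nw.$$
Letting $n\to\infty$, we get $\bar V\le J(\cdot,i^*)\le V$. $\square$

## 3. The Saving Rate at High Incomes

In this section, utility behaves like a power at infinity.

- **(U2)** There is $\sigma\in(0,1)$ such that $u(rx)/u(x)\to r^\sigma$ as $x\to\infty$, for every $r>0$.

This holds, for instance, if relative risk aversion tends to $1-\sigma$. We need neither differentiability nor any moment of the shock.

**Theorem 1.** *Assume (U1), (U2) and (F1).*

*(a) If $\beta a^\sigma>1$, then $V(x)=\infty$ for all $x>0$.*

*(b) If $\beta a^\sigma<1$, then (G) holds and, for every $\gamma>0$,*
$$\lim_{x\to\infty}\frac{i^*(x)}x=s:=(\beta a^\sigma)^{\frac1{1-\sigma}},\qquad \lim_{x\to\infty}\frac{V(x)}{u(x)}=(1-s)^{\sigma-1}.$$

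*Proof.* (a) Choose $r\in(0,1)$ with $\beta(ra)^\sigma>1$ and always invest the fraction $r$. The first inequality in (2) gives
$$V(x)\ge\sum_{t\ge0}\beta^tu\big((1-r)(ra)^tx\big).$$
Since $ra>1$, the series diverges by (U2) and the ratio test.

(b) Condition (G) holds for any $b>a$ with $\beta b^\sigma<1$. By (U2), $u$ is unbounded. Hence, by Lemma 1, the lower and upper limits $\underline K$ and $\overline K$ of $V/u$ at infinity lie in $[1,\infty)$.

Let $x_n\to\infty$ and $0\le r_n\to r$. By (U2) and monotonicity, $u(r_nx_n)/u(x_n)\to r^\sigma$. Hence all limit points of $V(r_nx_n)/u(x_n)$ lie in $[\underline Kr^\sigma,\overline Kr^\sigma]$. For $r=0$ this uses $V\le Ku+C$. Now let $r_n\le1$, apply (2) to $V$, and let first $n\to\infty$ and then $b\downarrow a$. It follows that all limit points of
$$\frac{u((1-r_n)x_n)+\beta\widehat V(r_nx_n)}{u(x_n)} \tag{3}$$
lie between $h(\underline K,r)$ and $h(\overline K,r)$, where
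$$h(k,r)=(1-r)^\sigma+\beta a^\sigma kr^\sigma.$$
Put $p=1/(1-\sigma)$. The function $h(k,\cdot)$ has a unique maximiser on $[0,1]$, given by $r/(1-r)=sk^p$, and its maximum is $(1+sk^p)^{1/p}$.

Choose $x_n$ along which $V/u\to\underline K$, and let $r_n$ be the maximiser of $h(\underline K,\cdot)$. Since (3) is at most $V(x_n)/u(x_n)$, we get $\underline K^p\ge1+s\underline K^p$. Next, choose $x_n$ along which $V/u\to\overline K$ and $r_n=i^*(x_n)/x_n$ converges. Now (3) equals $V(x_n)/u(x_n)$, so $\overline K^p\le1+s\overline K^p$. Therefore
$$\underline K^p=\overline K^p=\frac1{1-s}.$$
By (3) once more, every limit point $r$ of $i^*(x)/x$ maximises $h(\overline K,\cdot)$. Thus $r/(1-r)=s/(1-s)$, that is, $r=s$. $\square$

**Remark 1.** The equation $k^p=1+sk^p$ is the one that appears under expected utility, see Ma and Toda (2022), with $a^\sigma$ in place of $EA^\sigma$. The change comes from (2). Conditioning on a bad event costs a fixed amount $\ell_b$ of utility, while the utility at stake grows without bound.

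## 4. The Euler Equation and Shocks Near Zero

When $a=0$, Theorem 1 says only that $i^*(x)=o(x)$. For a linear technology we can say much more, and (U2) is not needed.

- **(U3)** The function $u$ is continuously differentiable on $\mathbb R_{++}$, with $u'(0+)=\infty$ and $u'(\infty)=0$.
- **(F2)** $f(y,z)=yz$ and $\xi>0$ a.s.

We write $g\sim h$ if $g/h\to1$. In both parts of the next theorem $a=0$, so (G) holds.

**Theorem 2.** *Assume (U1), (U3) and (F2). All limits in $x$ and $c$ are taken at infinity.*

*(a) Let $F(z)=P(\xi\le z)$ be positive for $z>0$. Suppose that, for some $\lambda>0$ and all $r>0$, $F(rz)/F(z)\to r^\lambda$ as $z\downarrow0$. If $cu'(c)\to\infty$, then*
$$\frac{i^*(x)}x\to0,\qquad i^*(x)\,u'(c^*(x))\to\frac{\beta\lambda}\gamma.$$

*(b) Let $\ln\xi$ be normal with mean $\zeta$ and variance $\tau^2>0$, and let $cu'(c)/\ln c\to k\in(0,\infty]$. If $k=\infty$, then*
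$$\frac{i^*(x)}x\to0,\qquad i^*(x)\,u'(c^*(x))\sim\frac{\beta}{\gamma\tau^2}\ln i^*(x).$$
*If $k<\infty$, then $i^*(x)/x$ tends to the unique $s\in(0,\beta)$ with*
$$(\beta-s)(1-s)=\gamma\tau^2ks. \tag{4}$$

We first record the first-order conditions.

**Lemma 2.** *Assume (U3), (F2) and (G). Let $v=V$, or $v=L^n\mathbf 0$ with $n\ge1$. Then $v$ and $\widehat v$ are continuously differentiable on $\mathbb R_{++}$, and $Ee^{-\gamma v(y\xi)}$ may be differentiated under the expectation. For $x>0$, the maximiser $y$ in $Lv(x)$ lies in $(0,x)$ and*
$$(Lv)'(x)=u'(x-y)=\beta\widehat v\,'(y). \tag{5}$$

*Proof.* Let $g\in\mathcal C$. The maximiser $y$ in $Lg(x)$ is less than $x$, because $u'(0+)=\infty$ and $\widehat g$ has a finite left derivative at $x$. The concave function $Lg$ majorises $u(\cdot-y)+\beta\widehat g(y)$ near $x$, with equality at $x$. Hence $(Lg)'(x)=u'(x-y)$, as in Benveniste and Scheinkman (1979).

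Each $v$ in the statement has the form $Lg$, and satisfies $v(0)=0$ and $v\ge u$. Concavity gives $xv'(x)\le v(x)$, so $|\partial_ye^{-\gamma v(y\xi)}|\le1/y$. This justifies differentiation under the expectation. Finally, by (P1) and Fatou's lemma,
$$\frac{\widehat v(y)}y\ge\frac{E[1-e^{-\gamma u(f(y,\xi))}]}{\gamma y}\to\infty\quad\text{as }y\downarrow0. \tag{6}$$
Thus the maximiser is positive, and (5) follows. $\square$

*Proof of Theorem 2.* Put
$$Z(y)=Ee^{-\gamma V(y\xi)},\qquad m(x)=xV'(x),\qquad M(y)=y\widehat V'(y).$$
Abbreviate $i=i^*(x)$ and $c=c^*(x)$. By (5),
$$iu'(c)=\beta M(i),\qquad m(x)=cu'(c)+\beta M(i),\qquad \frac ix=\frac{\beta M(i)}{m(x)}, \tag{7}$$
and $m(x)\ge xu'(x)$. Moreover, $i\to\infty$ as $x\to\infty$. Otherwise $u'(c)$ would tend to zero while $\widehat V'(i)$ stayed bounded away from zero.

(a) Let $\Theta>0$ be independent of $\xi$, with $P(\Theta>x)=e^{-\gamma V(x)}$. Its law is continuous. All its positive moments are finite, because $V(x)/\ln x\ge u(x)/\ln x\to\infty$. We have
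$$Z(y)=P(\Theta\ge y\xi)=EF(\Theta/y).$$
The number $D=\sup_{z>0}F(2z)/F(z)$ is finite, and so $F(tz)/F(z)\le D\max\{1,t\}^{\log_2D}$ for all $t,z>0$. By dominated convergence,
$$Z(y)/F(1/y)\to E\Theta^\lambda\in(0,\infty)\quad\text{as }y\to\infty.$$
Together with the concavity of $\widehat V$, this gives, for every $r>0$,
$$(r-1)M(y)\ge\widehat V(ry)-\widehat V(y)\to\frac\lambda\gamma\ln r.$$
Letting $r\downarrow1$ and $r\uparrow1$, we obtain $M(y)\to\lambda/\gamma$. Since $m(x)\to\infty$, both claims follow from (7).

(b) Put $\eta=\gamma\tau^2$, and define the tilted law of next period's income $X$ by
$$E^yg(X)=E\big[e^{-\gamma V(y\xi)}g(y\xi)\big]/Z(y).$$
We compute $M$ in two ways. By Lemma 2, $M(y)=E^ym(X)$. We can also write $Z(y)=\int e^{-\gamma V(e^r)}\phi(r-\ln y)\,dr$, where $\phi$ is the density of $\ln\xi$. Differentiating $\phi$ gives
$$\eta M(y)=\ln y+\zeta-E^y\ln X.$$
The tilted law at $y$ has a density proportional to $X^{(\ln y)/\tau^2}$ with respect to the tilted law at $1$. For $y\ge1$, Proposition 1 therefore gives $E^y\ln^-X\le E^1\ln^-X<\infty$. Consequently,
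$$0\le E^y\ln^+X=\ln y-\eta M(y)+O(1). \tag{8}$$

Let $\underline K,\overline K\in[k,\infty]$ be the lower and upper limits of $m(x)/\ln x$. Put $\Psi(K)=K/(1+\eta K)$ and $\Psi(\infty)=1/\eta$. If $0<K<\underline K$, then $m\ge K\ln^+-C$ for some constant $C$. By (8),
$$M(y)\ge K(\ln y-\eta M(y))-O(1).$$
If $\overline K<K<\infty$, the reverse estimate holds, since $m\le V$ is locally bounded. If $\overline K=\infty$, we use the inequality in (8) instead. In all cases,
$$\Psi(\underline K)\le\liminf_{y\to\infty}\frac{M(y)}{\ln y}\le\limsup_{y\to\infty}\frac{M(y)}{\ln y}\le\Psi(\overline K). \tag{9}$$

If $k=\infty$, then $M(y)\sim(\ln y)/\eta$ and $m(x)/\ln x\to\infty$. The claims follow from (7).

Let $k<\infty$. By (7) and (9), $u'(c)$ lies between two positive multiples of $(\ln i)/i$ for large $x$. In particular $c\to\infty$, and so $u'(c)\sim k(\ln c)/c$. Taking logarithms gives $\ln c\sim\ln i$. Since $c+i=x$, both are equivalent to $\ln x$. The second identity in (7) now yields
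$$k+\beta\Psi(\underline K)\le\underline K\le\overline K\le k+\beta\Psi(\overline K)<\infty.$$
The ratio $(k+\beta\Psi(K))/K$ is strictly decreasing. Hence $\underline K=\overline K=:K$ and $K=k+\beta\Psi(K)$. By (7),
$$\frac ix\to s=\frac\beta{1+\eta K}=1-\frac kK.$$
Eliminating $K$ gives (4). $\square$

## 5. Growth and Stationary Distributions

We now study the optimal income process
$$x_{t+1}=f(i^*(x_t),\xi_t).$$
A stationary distribution is *non-trivial* if it is concentrated on $\mathbb R_{++}$. Below, $f'_+$ denotes the right derivative in $y$.

- **(D1)** $E\ln^+f(1,\xi)<\infty$.
- **(D2)** $u'_+(0)=\infty$, $f(0,\xi)=0$ a.s., and $\theta:=E[1/(\beta f'_+(y_0,\xi))]<1$ for some $y_0>0$.

Condition (D2) is the familiar one that keeps income away from zero. Neither condition requires the technology to become unproductive at high incomes.

**Theorem 3.** *Assume (U1), (F1), (G) and (D1). Suppose that $i^*(x)/x\to s$ as $x\to\infty$, as in Theorems 1(b) and 2, and put*
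$$\mu=E\ln(sA)\in[-\infty,\infty).$$

*(a) For every initial income, $\limsup_tt^{-1}\ln x_t\le\max\{\mu,0\}$ a.s. If $\mu>0$, then $t^{-1}\ln x_t\to\mu$ a.s. on the event $\{\sup_tx_t=\infty\}$, whose probability tends to one as $x_1\to\infty$. Thus exponential growth has positive probability from some initial income if and only if $\mu>0$.*

*(b) If $\mu<0$, the laws of $x_t$ are tight in $\mathbb R_+$ and $P(x_t\to\infty)=0$. If (D2) also holds, there is a non-trivial stationary distribution.*

*(c) Let $\mu<0$. Suppose that $E(sA)^\kappa=1$ and $Ef(1,\xi)^p<\infty$ for some $p>\kappa>0$. Then every stationary distribution $\psi$ with unbounded support satisfies*
$$\lim_{x\to\infty}\frac{\ln\psi((x,\infty))}{\ln x}=-\kappa.$$

The equation for $\kappa$ is that of Kesten (1973) and Goldie (1991) for random recursions. Its use for wealth distributions is well established, see Ma, Stachurski and Toda (2020). The new element is the value of $s$.

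**Lemma 3.** *Let $R_t>0$ be i.i.d. with $\delta=E\ln R_1$ finite. Let $z_t\ge0$ be finite random variables with $z_{t+1}\le R_t\max\{z_t,\bar z\}$, where $\bar z>0$ is a constant. Then $\limsup_tt^{-1}\ln z_t\le\max\{\delta,0\}$ a.s. If $\delta<0$, then $Y=\sup_nR_1\cdots R_n$ is a.s. finite and*
$$\limsup_{t\to\infty}P(z_t>x)\le P(\bar zY>x),\qquad x>0.$$

*Proof.* By induction,
$$z_{t+1}\le\max\Big\{z_1R_1\cdots R_t,\ \bar z\max_{1\le j\le t}R_j\cdots R_t\Big\}.$$
By the strong law of large numbers, a.s. $\ln(R_j\cdots R_t)=\delta(t-j+1)+o(t)$ uniformly in $j\le t$. This gives the first claim. If $\delta<0$, then $R_1\cdots R_t\to0$ a.s. The second term in the maximum has the law of $\bar z\max_{n\le t}R_1\cdots R_n$, which gives the rest. $\square$

The next lemma uses the Foster–Lyapunov function of Bäuerle and Jaśkiewicz (2018), who build on Nishimura and Stachurski (2005). We include the proof because our assumptions differ from theirs.

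**Lemma 4.** *Assume (G) and (D2), and let $x_1>0$. Then $x_t>0$ a.s. and $\sup_tP(x_t<\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*Proof.* The function $W=(V'_+e^{-\gamma V})^{1/2}$ is finite and non-increasing on $\mathbb R_{++}$. Since $V\ge u$ and $V(0)=0$, we have $W(0+)=\infty$.

Fix $x>0$, and put $y=i^*(x)$ and $X=f(y,\xi)$. Additional income can be invested, so $V'_+(x)\ge\beta\widehat V'_+(y)$. As (6) remains valid under (D2), this forces $y>0$. Hence $X>0$ a.s. The function $Z=e^{-\gamma\widehat V}$ is non-increasing and at most one, so
$$\widehat V(y+h)-\widehat V(y)\ge\big(Z(y)-Z(y+h)\big)/\gamma,\qquad h>0.$$
Fatou's lemma gives $\widehat V'_+(y)\ge E[W(X)^2f'_+(y,\xi)]$. For $x\le y_0$, the Cauchy–Schwarz inequality then yields
$$(EW(X))^2\le\theta V'_+(x)=\theta e^{\gamma V(x)}W(x)^2.$$
Choose $\delta\in(0,y_0]$ with $q:=(\theta e^{\gamma V(\delta)})^{1/2}<1$. Since $EW(X)$ is non-increasing in $x$, we get $EW(X)\le qW(x)+W(\delta)$ for all $x>0$. Thus $\sup_tEW(x_t)<\infty$, and Markov's inequality completes the proof. $\square$

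*Proof of Theorem 3.* We compare the process with two random walks. For $\varepsilon\in(0,1)$ put
$$R_t=(s+\varepsilon)\,\varepsilon\,\big(1+f(1/\varepsilon,\xi_t)\big).$$
Then $\varepsilon^2\le R_t\le2(1+f(1,\xi_t))$, and $R_t\downarrow sA(\xi_t)$ as $\varepsilon\downarrow0$. By (D1), $E\ln R_1$ is finite and decreases to $\mu$. Choose $\bar x$ such that $(s+\varepsilon)\bar x\ge1/\varepsilon$ and $i^*(x)\le(s+\varepsilon)x$ for $x\ge\bar x$. Since $i^*$ is non-decreasing and $f(y,z)/y$ is non-increasing,
$$x_{t+1}\le R_t\max\{x_t,\bar x\}. \tag{10}$$

If $s>0$, choose $\underline x>0$ such that $i^*(x)\ge se^{-\varepsilon}x$ for $x\ge\underline x$. Put $S_0=0$ and $S_n=\sum_{t=1}^n(\ln(sA(\xi_t))-\varepsilon)$. Since $f(y,z)\ge A(z)y$,
$$x_{n+1}\ge x_1e^{S_n}\quad\text{whenever } x_1e^{S_j}\ge\underline x\text{ for }0\le j<n. \tag{11}$$

(a) The upper bound follows from (10) and Lemma 3 on letting $\varepsilon\downarrow0$. Let $\varepsilon<\mu$. Then $I=\inf_nS_n>-\infty$ a.s. By (11), from any initial income of at least $N$, the event
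$$\{\liminf_tt^{-1}\ln x_t\ge\mu-\varepsilon\}$$
has probability at least $P(Ne^I\ge\underline x)$. This bound tends to one as $N\to\infty$. Applying the strong Markov property at the first time when $x_t\ge N$, we see that the event occurs a.s. on $\{\sup_tx_t=\infty\}$. Now let $\varepsilon\downarrow0$.

(b) Choose $\varepsilon$ with $E\ln R_1<0$. Lemma 3 gives tightness in $\mathbb R_+$, and Fatou's lemma then gives $P(x_t\to\infty)=0$. Under (D2), Lemma 4 gives tightness in $\mathbb R_{++}$ for $x_1>0$. The process is Feller because $f(i^*(\cdot),z)$ is continuous, so Proposition 3 applies.

(c) Since $\mu<0$ and $E(sA)^\kappa=1$, the variable $sA$ is not a.s. constant. For $0<q<\kappa$, Jensen's inequality gives $E(sA)^q<1$. Hence $ER_1^q<1$ for small $\varepsilon$. Then $E\ln R_1<0$ and
$$EY^q\le\sum_n(ER_1^q)^n<\infty.$$
Lemma 3, applied to the process started from $\psi$, gives $\psi((x,\infty))=O(x^{-q})$.

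For the lower bound, reweight the law of each shock by the density $(sA)^\kappa$. Under the new law, $\ln(sA)$ has mean $d=E[(sA)^\kappa\ln(sA)]$. This is finite by the moment assumption and positive by Jensen's inequality. Take $\varepsilon<d/2$ and let
$$B_n=\{n(d-2\varepsilon)\le S_n\le nd\}.$$
The new probability of $B_n$ tends to one. Hence $P(B_n)\ge\frac12e^{-\kappa n(d+\varepsilon)}$ for large $n$.

On $B_n$ we have $S_n>0$. The cyclic shift of the $n$ increments that starts just after a minimum of $S_0,\dots,S_{n-1}$ therefore has non-negative partial sums. By exchangeability,
$$P\big(B_n,\ \min_{j\le n}S_j\ge0\big)\ge P(B_n)/n.$$
Stationarity and (11) give
$$\psi\big([\underline xe^{n(d-2\varepsilon)},\infty)\big)\ge\frac{\psi([\underline x,\infty))}{2n}\,e^{-\kappa n(d+\varepsilon)}.$$
As $\psi([\underline x,\infty))>0$, the lower limit in (c) is at least $-\kappa(d+\varepsilon)/(d-2\varepsilon)$. It remains to let $\varepsilon\downarrow0$ and $q\uparrow\kappa$. $\square$

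**Remark 2.** When $\mu=0$, Theorem 3 excludes exponential growth. We do not decide whether income can then tend to infinity more slowly.

## 6. The Linear Model with Power Utility

We return to the benchmark of the Introduction. Here $A=\xi$, and we put
$$s=(\beta a^\sigma)^{\frac1{1-\sigma}},\qquad s_0=\min\Big\{1,(\beta E\xi^\sigma)^{\frac1{1-\sigma}}\Big\},\qquad \mu=E\ln(s\xi),\qquad\mu_0=E\ln(s_0\xi).$$
If $s_0<1$, then $s_0$ and $\mu_0$ are the saving rate and the growth rate under expected utility.

**Theorem 4.** *Let $u(c)=c^\sigma$ with $\sigma\in(0,1)$. Assume (F2), $\beta a^\sigma<1$ and $E|\ln\xi|<\infty$, and suppose that $\xi$ is not a.s. constant.*

*(a) We have $i^*(x)=x\,\varphi(\gamma x^\sigma)$ for $x>0$, where $\varphi$ does not depend on $\gamma$. The function $\varphi$ is continuous and strictly decreasing, with $\varphi(0+)=s_0$ and $\varphi(\infty)=s$.*

*(b) A non-trivial stationary distribution exists if and only if*
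$$\mu<0<\mu_0.$$
*It is then unique, and the law of $x_t$ converges weakly to it from every $x_1>0$. Its support is unbounded if $P(s\xi>1)>0$.*

*(c) Let $x_1>0$. If $\mu>0$, then $t^{-1}\ln x_t\to\mu$ a.s. If $\mu_0<0$, then $x_t\to0$ a.s.*

The proof rests on the fact that $V$ is concave as a function of $x^\sigma$. Put
$$G(t)=V(t^{1/\sigma}),\qquad H(t)=\widehat V(t^{1/\sigma})=\rho\big(G(t\xi^\sigma)\big),\qquad r(x)=\frac{i^*(x)}x.$$

**Lemma 5.** *Under the assumptions of Theorem 4, $G$ and $H$ are concave, $r$ is non-increasing, and*
$$\Big(\frac{r(x)}{1-r(x)}\Big)^{1-\sigma}=\beta H'\big(i^*(x)^\sigma\big),\qquad G'(x^\sigma)=(1-r(x))^{\sigma-1}. \tag{12}$$

*Proof.* Let $v=L^n\mathbf 0$ and suppose that $g(t)=v(t^{1/\sigma})$ is concave, as it is for $n=1$. By (P1) and (P2), $h(t)=\rho(g(t\xi^\sigma))$ is concave. If $y$ is the maximiser in $Lv(x)$, then (5) reads
$$\Big(\frac y{x-y}\Big)^{1-\sigma}=\beta h'(y^\sigma),\qquad \frac d{dt}Lv(t^{1/\sigma})\Big|_{t=x^\sigma}=\Big(1-\frac yx\Big)^{\sigma-1}.$$
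As $y$ is non-decreasing in $x$, the first identity shows that $y/x$ is non-increasing. The second then shows that $Lv(t^{1/\sigma})$ is concave. By induction and Lemma 1, $G$ is concave. The same computation with $v=V$ gives the remaining claims. $\square$

*Proof of Theorem 4.* (a) Let a subscript indicate the value of $\gamma$. By induction, $\gamma L_\gamma^n\mathbf 0(x)=L_1^n\mathbf 0(\gamma^{1/\sigma}x)$. Hence $r$ depends on $(x,\gamma)$ only through $\gamma x^\sigma$. It is continuous by Lemma 1, and $r(\infty)=s$ by Theorem 1.

Let $r_0=r(0+)$ and $g_0=G'(0+)=(1-r_0)^{\sigma-1}\in[1,\infty]$. By (P1),
$$E[1-e^{-\gamma G(t\xi^\sigma)}]/\gamma\le H(t)\le g_0tE\xi^\sigma.$$
Fatou's lemma gives $H'(0+)=g_0E\xi^\sigma$. If $r_0<1$, letting $x\downarrow0$ in (12) yields $r_0^{1-\sigma}=\beta E\xi^\sigma$. If $r_0=1$, then $g_0=\infty$. This forces $\beta E\xi^\sigma\ge1$, since otherwise (P1) and induction would give $L^n\mathbf 0(x)\le x^\sigma/(1-\beta E\xi^\sigma)$ for all $n$. In both cases $r_0=s_0$.

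It remains to prove strict monotonicity. Since $\xi$ is not constant, there is $q\in(0,1)$ such that the set
$$B=\{z:\ q(\beta z^\sigma)^{1/(1-\sigma)}\ge s_0\}$$
has positive probability. Suppose that $r$ equals a constant $r_1$ on an interval of positive length. By (12), $H$ is affine on some $[t_1,t_2]$ with $0<t_1<t_2$, and its slope there is
$$k=\beta^{-1}\big(r_1/(1-r_1)\big)^{1-\sigma}.$$
With $X_j=G(t_j\xi^\sigma)$, equality must hold throughout in
$$H\Big(\frac{t_1+t_2}2\Big)\ge\rho\Big(\frac{X_1+X_2}2\Big)\ge\frac{H(t_1)+H(t_2)}2.$$
The first equality implies that the concave function $G$ is a.s. affine on $[t_1\xi^\sigma,t_2\xi^\sigma]$. By (P2) and (P1), the second implies that $X_2-X_1=k(t_2-t_1)$ a.s. Hence, for some $z\in B$, we have $G'=kz^{-\sigma}$ on $[t_1z^\sigma,t_2z^\sigma]$. By (12), $r$ equals a constant $r_2$ on the corresponding interval. Since $r_1\le s_0$,
$$\frac1{1-r_2}=\frac{r_1}{(\beta z^\sigma)^{1/(1-\sigma)}}\cdot\frac1{1-r_1}\le\frac q{1-r_1}.$$
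Repeating the argument produces a value $r_n\in(0,1)$ with $1/(1-r_n)<1$, which is impossible.

(b) Suppose that $x_1$ has a non-trivial stationary distribution, and put
$$\Delta=\ln x_2-\ln x_1=\ln r(x_1)+\ln\xi_1.$$
Then $E\Delta^+<\infty$. Let $\Delta_N$ be the same difference with both logarithms truncated to $[-N,N]$. We have $E\Delta_N=0$ and $\Delta_N^\pm\uparrow\Delta^\pm$, so $E\Delta=0$. Since $s<r<s_0$, it follows that $\mu<0<\mu_0$.

Conversely, let $\mu<0<\mu_0$. Choose $\delta>0$ so small that $E\ln(r(\delta)\xi)>0$. Then
$$x_{t+1}\ge r(\delta)\,\xi_t\min\{x_t,\delta\}.$$
Lemma 3, applied to $1/x_t$, and Theorem 3(b) give tightness in $\mathbb R_{++}$. By Proposition 3, there is a non-trivial stationary distribution $\psi$.

Let $(x_t')$ start from $\psi$ and be driven by the same shocks as $(x_t)$. Put $D_t=|\ln x_t-\ln x_t'|$. Since $i^*$ is non-decreasing and $r$ is decreasing,
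$$D_{t+1}=D_t-|\ln r(x_t)-\ln r(x_t')|.$$
Thus $D_t$ decreases to a limit $D$, and $\ln r(x_t)-\ln r(x_t')\to0$. The sequence $(x_t')$ visits a compact set $Q\subset\mathbb R_{++}$ infinitely often with probability at least $\psi(Q)$. Hence, a.s., $(x_t,x_t')$ has a limit point $(x,x')\in\mathbb R_{++}^2$. At this point $r(x)=r(x')$, so $x=x'$ by (a), and $D=0$. This proves convergence and uniqueness.

Finally, $x_2'\ge s\xi_1x_1'$. If $P(s\xi>1)>0$, the support of $\psi$ therefore cannot be bounded.

(c) We have $x_1\prod_{j\le t}(s\xi_j)\le x_{t+1}\le x_1\prod_{j\le t}(s_0\xi_j)$. The claims follow from the strong law of large numbers and Theorem 3(a). $\square$

**Remark 3.** At each fixed income the saving rate tends to $s_0$ as $\gamma\downarrow0$, but this limit does not commute with $x\to\infty$. The coefficient $\gamma$ only sets the scale: in the stationary case, the law of $\gamma^{1/\sigma}x$ under $\psi$ is the same for all $\gamma>0$. Part (a) also shows that investment is strictly decreasing in $\gamma$. The sign is opposite to the one proved by Ma, Stachurski and Wu (2026) for i.i.d. income risk.

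## 7. Examples

Both examples use the technology $f(y,z)=yz$.

**Example 1.** *A model in which capital never loses value.* Let $u(c)=\sqrt c$ and $\beta^2=10/11$, and let $\xi$ equal $1$ or $1.2$ with equal probabilities. Then
$$s=\tfrac{10}{11},\qquad s_0\approx0.998,\qquad\mu\approx-0.004,\qquad\mu_0\approx0.089.$$
Under expected utility, income grows by about nine per cent per period forever. For every $\gamma>0$, Theorem 4 gives a globally stable stationary distribution instead. Its support is unbounded and $E(s\xi)=1$, so its tail exponent is exactly one by Theorem 3(c).

**Example 2.** *A model with lognormal shocks.* Let $\ln\xi$ be normal with mean $\zeta$ and variance $\tau^2>0$. If $u(c)=c^\sigma$ with $\sigma\in(0,1)$, Theorem 2(b) gives
$$i^*(x)\sim\frac{\beta(1-\sigma)}{\gamma\sigma\tau^2}\,x^{1-\sigma}\ln x.$$
The mean return does not enter the leading term, and $P(x_t\to\infty)=0$ for every $\zeta$. By Theorem 4, a non-trivial stationary distribution exists if and only if
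$$\zeta>\max\{0,\,-\ln\beta-\sigma^2\tau^2/2\}.$$

By Theorems 2(b) and 3(b), growth is likewise impossible for every utility that satisfies (U1), (U3) and $cu'(c)/\ln c\to\infty$. This order is sharp. Suppose that the limit is $k\in(0,\infty)$, as it is for $u(c)=\ln^2(1+c^{1/3})$ with $k=2/9$. Then $\mu=\zeta+\ln s$, where $s$ solves (4). Hence exponential growth is possible if and only if
$$\beta e^\zeta>1\qquad\text{and}\qquad\gamma<\frac{(\beta e^\zeta-1)(1-e^{-\zeta})}{k\tau^2}.$$
In this borderline case the size of $\gamma$ decides whether the economy grows.

## 8. Appendix

The first result is Chebyshev's association inequality, see Theorem A.19 in Devroye, Györfi and Lugosi (1996).

**Proposition 1.** *If $X$ is a real random variable and $g,h$ are non-increasing, then $E[g(X)h(X)]\ge Eg(X)\,Eh(X)$ whenever these expectations are finite.*

The next statement is contained in the proofs of Lemmas 1 and 4 and Theorem 1(b) of Bäuerle and Jaśkiewicz (2018), numbered as in the 2015 preprint. Those steps use only (U1) and (F1).

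**Proposition 2.** *If $v\in\mathcal C$, then $\widehat v\in\mathcal C$ and $Lv\in\mathcal C$. The supremum in $Lv(x)$ is attained at a unique point $y$. Both $y$ and $x-y$ are continuous and non-decreasing in $x$.*

The last result is the Krylov–Bogolyubov theorem, see Chapter 12 in Meyn and Tweedie (2009).

**Proposition 3.** *A Feller Markov chain on $\mathbb R_{++}$ has a stationary distribution if, for some initial state, the laws of its states are tight in $\mathbb R_{++}$.*

## References

Bäuerle, N., Jaśkiewicz, A. (2018). Stochastic optimal growth model with risk sensitive preferences. *J. Econ. Theory* 173, 181–200. Preprint arXiv:1509.05638 (2015).

Benveniste, L.M., Scheinkman, J.A. (1979). On the differentiability of the value function in dynamic models of economics. *Econometrica* 47, 727–732.

de Hek, P., Roy, S. (2001). On sustained growth under uncertainty. *Int. Econ. Rev.* 42, 801–813.

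Devroye, L., Györfi, L., Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 126–166.

Goswami, A., Rana, N., Siu, T.K. (2022). Regime switching optimal growth model with risk sensitive preferences. *J. Math. Econ.* 101. arXiv:2110.15025.

Hansen, L.P., Sargent, T.J. (1995). Discounted linear exponential quadratic Gaussian control. *IEEE Trans. Automat. Control* 40, 968–971.

Jones, L.E., Manuelli, R. (1990). A convex model of equilibrium growth: theory and policy implications. *J. Polit. Econ.* 98, 1008–1038.

Kasa, K., Lei, X. (2018). Risk, uncertainty, and the dynamics of inequality. *J. Monet. Econ.* 94, 60–78.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.

Levhari, D., Srinivasan, T.N. (1969). Optimal savings under uncertainty. *Rev. Econ. Stud.* 36, 153–163.

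Ma, Q., Stachurski, J., Toda, A.A. (2020). The income fluctuation problem and the evolution of wealth. *J. Econ. Theory* 187, 105003.

Ma, Q., Stachurski, J., Wu, B. (2026). Risk sensitivity and stationary equilibrium in incomplete markets. arXiv:2610.30956.

Ma, Q., Toda, A.A. (2021). A theory of the saving rate of the rich. *J. Econ. Theory* 192. arXiv:2005.02379.

Ma, Q., Toda, A.A. (2022). Asymptotic linearity of consumption functions and computational efficiency. *J. Math. Econ.* 98. arXiv:2002.09108.

Maenhout, P.J. (2004). Robust portfolio rules and asset pricing. *Rev. Financ. Stud.* 17, 951–983.

Meyn, S., Tweedie, R.L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nishimura, K., Stachurski, J. (2005). Stability of stochastic optimal growth models: a new approach. *J. Econ. Theory* 122, 100–118.

Phelps, E.S. (1962). The accumulation of risky capital: a sequential utility analysis. *Econometrica* 30, 729–743.
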